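# Pup Matching with Limited Switching: Tight Exponents for Random Euclidean Instances

Claude

*Autonomous unpublished manuscript*

In Pup Matching, a cab tows one or two trailers at the same cost, and trailers may change partners en route. The Matching Approximation of Bossert and Magnanti gives each trailer at most one partner. We determine how far further partners can improve on it when the origins and destinations of $K$ trailers are independent and uniform in the unit square. Fix an integer $r\ge1$, and suppose that the average trailer is paired at most $r$ times. We show that with high probability the least possible cost exceeds the linear programming bound by

$$K^{\frac12+\frac1{3\cdot2^r-2}},$$

up to polylogarithmic factors. The exponents are $3/4,\ 3/5,\ 6/11,\ 12/23,\dots$. The lower bound holds even if waiting rings are allowed, and a polynomial time heuristic attains it without them. The unrestricted optimum has exponent $1/2$, which the odd flow inequalities already certify. To come within polylogarithmic factors of that excess, $(1+o(1))\log_2\log_2K$ pairings per trailer are necessary and sufficient.

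## 1 Introduction

A carrier that ships freight in short trailers, or pups, can tow two of them for about the price of one. It can also separate them at a terminal and give each a new partner. Every such switch takes yard work, so the carrier would like to know how much switching it needs to keep its cabs full.

As an example, suppose that pups A and B wait at one terminal and pups C and D at a second, slightly farther along the road. Pups A and C are bound for one city, and B and D for another. The carrier can tow A and B to the second terminal, exchange partners, and dispatch a full cab to each city. One short trip has sorted four pups. We will see that repeating this exchange at suitably chosen distances is essentially the best use of a limited number of switches.

Bossert and Magnanti [3] formulated Pup Matching as a Network Loading Problem (NLP). They observed that the formulation admits *waiting rings*, in which pups wait for one another cyclically, and they strengthened its linear programming relaxation with *odd flow inequalities*. Their Matching Approximation finds the best solution in which no pup has two partners. Its worst case ratio is 2, yet the best of their four heuristics was on average within 1.3% of optimal on the solved instances with Euclidean distances and random origin-destination pairs. We study an idealized version of those instances. Here the ratio of the Matching Approximation tends to 1, and the room for improvement lies in the additive error. Li, McCormick, and Simchi-Levi [8] had earlier shown the general problem to be strongly $\mathcal{NP}$-hard.

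Daganzo [5] derived approximate cost formulas for many-to-many logistics networks, with powers that depend on the number of transshipments. Olsen [11] gave algorithms for Euclidean pickup and delivery with capacity two or more whose ratios tend almost surely to 1. That is a first order result, whereas ours concern the next term.

Aldous [1] proved the closest results that we know. He considered the shortest network on $n$ points of unit density in which routes have few hops on average. He obtained the exponents $3/2$ for two hops and $13/10$ for three, and showed that linear length requires order $\log\log n$ hops. A link in his model carries any amount of traffic, and his lower bounds count the pairs of points that one link can serve. A cab serves only two pups, and it may be placed after the demands are seen. Our lower bound therefore uses a different argument: a cheap solution with few switches would compress the random instance.

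Section 2 states the model and the results. Section 3 proves the lower bound, and Section 4 describes a heuristic that attains it. Section 5 lists some remaining questions.

## 2 Formulation, Notation, and Results

### 2.1 Modeling Assumptions

Pup $k\in\{1,\dots,K\}$ must travel from $O_k$ to $D_k$. These $2K$ points, the *terminals*, are independent and uniform in $[0,1]^2$. We write $u_k$ for the unit vector from $O_k$ toward $D_k$. A terminal $a$ has position $p_a$ and inherits the direction $u_a$ of its pup.

A *plan* gives each pup a polygonal route in the square and specifies a set of *runs*. A run is an uninterrupted stretch, of any length, that two pups travel behind one cab. The runs of a pup do not overlap, and outside them it travels singly. The cost of a plan is the total length of the runs plus the total distance traveled singly.

For lower bounds, we allow switches anywhere in the square and do not exclude waiting rings. For upper bounds, we require a *proper* plan, one that uses only the complete Euclidean network on the terminals and whose cabs can be dispatched in some order. Proper plans are feasible for Pup Matching as defined in [3].

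The linear programming relaxation of the NLP formulation has value $\mathrm{LP}=\frac12\sum_k|D_k-O_k|$. The *excess* of a plan is its cost minus $\mathrm{LP}$.

Logarithms have base 2, and implied constants are absolute unless stated otherwise. "With high probability" means with probability tending to 1 as $K\to\infty$. We use the following Chernoff bound [10]: a sum of independent indicators with mean $\mu$ is at least $R$ with probability at most $2^{-R}$, provided that $R\ge6\mu$.

### 2.2 Problem Statement

> **Pup Matching with Limited Switching**
> **Instance:** $K$ origin-destination pairs in the unit square and an integer $r\ge1$.
> **Problem:** Minimize the excess over plans with at most $rK/2$ runs.

The constraint says that the average pup takes part in at most $r$ runs. Individual pups may take part in more. Define

$$A=3\cdot2^{r-2},\qquad \alpha_r=\frac{A}{2A-1}=\frac12+\frac1{3\cdot2^r-2}.$$

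**Theorem 1** *There is a constant $c$ such that, with high probability, for all integers $r\ge1$, every plan with at most $rK/2$ runs has excess at least $K^{\alpha_r}(\log K)^{-cr}$.*

**Theorem 2** *There are a constant $c$ and a polynomial time algorithm that, for all integers $r\ge1$ and $K\ge2$, returns a proper plan with at most $rK/2$ runs and expected excess at most $c^rK^{\alpha_r}\log^2K$.*

### 2.3 Chains and the Odd Flow Bound

Straightening a run, or a stretch traveled singly, does not increase cost. In proving lower bounds we may therefore assume that each route alternates between straight single segments, possibly of length zero, and straight runs. For a segment $g$ of the route of pup $k$, viewed as a vector, let

$$\chi(k,g)=\begin{cases}2|g|-g\cdot u_k,&\text{if $g$ is traveled singly},\\ |g|-g\cdot u_k,&\text{if $g$ is a run}.\end{cases}$$

These charges are nonnegative and sum to twice the excess. Moreover,

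$$\big|\,g-|g|u_k\,\big|^2\le2|g|\,\chi(k,g)\ \text{ always},\qquad |g|\le\chi(k,g)\ \text{ for single segments}.\tag{1}$$

Let $F$ be a set of runs. Deleting them from the routes leaves a collection of *pieces*. Form a graph whose edges are the pieces and whose nodes are the terminals and the two ends of each run in $F$. We regard these nodes as distinct even if their positions coincide. A terminal has degree 1. The end of a run has degree 2, with one piece for each of its pups.

The graph thus consists of cycles and $K$ paths, which we call *chains*. The ends of the chains define a perfect matching $M(F)$ of the terminals. In particular, $M(\emptyset)$ matches each origin to its own destination. This is the parity structure behind $T$-joins [6] and the odd flow inequalities.

**Proposition 1** *With high probability, every plan has excess at least $\sqrt K/40$, and the odd flow inequalities raise the relaxation on the complete terminal network to at least $\mathrm{LP}+\sqrt K/40$.*

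**Proof.** Let $\delta_a$ be the distance from terminal $a$ to the nearest other terminal. If $F$ contains all runs, the chains consist of single segments and have total length at least $\frac12\sum_a\delta_a$. By (1), the excess is at least $\frac14\sum_a\delta_a$.

The odd flow inequality at $a$ requires half a cab of unused capacity on the arcs incident to $a$. An arc $(a,b)$ costs at least $(\delta_a+\delta_b)/2$, so unused capacity in the relaxation also costs at least $\frac14\sum_a\delta_a$.

The number of pairs of terminals within distance $1/(10\sqrt K)$ has mean less than $K/15$ and variance $O(K)$. With high probability it is at most $K/2$, and then at least $K$ terminals have $\delta_a\ge1/(10\sqrt K)$. □

**Corollary 1** *With high probability, the following statements hold on the complete terminal network.*

*(a) The excess of the Matching Approximation lies between $K^{3/4}(\log K)^{-O(1)}$ and $O(K^{3/4})$.*

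*(b) The optimal excess, both for Pup Matching and for its NLP formulation, lies between $\sqrt K/40$ and $\sqrt K(\log K)^{O(1)}$. The upper bound is attained with an average of at most $\lceil\log\log K\rceil$ runs per pup.*

*(c) For fixed $b$, every plan with excess at most $\sqrt K(\log K)^b$ averages at least $\log\log K-2\log\log\log K-O_b(1)$ runs per pup.*

**Proof.** The Matching Approximation uses at most one run per matched pair, so Theorem 1 applies with $r=1$. It costs no more than the plan of Section 4.1, which gives (a). For (b), use Proposition 1, Theorem 2 with $r=\lceil\log\log K\rceil$, and Markov's inequality. For (c), let $r$ be the least positive integer such that the plan has at most $rK/2$ runs. We may assume that $r\le\log\log K$. Theorem 1 gives $\log K\le3\cdot2^r(cr+b)\log\log K$, and the claim follows. □

## 3 The Lower Bound

Throughout this section, $N=2^\nu$ is a power of two with $1\le N\le\sqrt K$. We consider a plan with excess at most $K/N$ and at most $rK/2$ runs. We derive linear inequalities in the numbers of runs of different lengths and then combine them to bound $N$.

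### 3.1 Matchings at Successive Scales

The *rank* of a run is the least integer $j\ge0$ such that its length is at most $2^j/N$. No rank exceeds $J=\nu+1$. Let $n_j$ be the number of runs of rank $j$, and let

$$M_j=M(\{\text{runs of rank greater than }j\}),\qquad 0\le j\le J.$$

Thus $M_J$ matches origins to their destinations.

**Lemma 1** *For $j\ge1$, the graph $M_{j-1}\cup M_j$ has at least $K-n_j$ components. At most $2n_j$ pairs of $M_{j-1}$ are absent from $M_j$.*

**Proof.** Remove the runs of rank $j$ from $F$ one at a time. A removal affects only the chains or cycles through the two ends of the run. These contain at most four terminals, which remain matched among themselves. The union of all matchings seen so far starts with $K$ components and so loses at most one per removal. Its spanning subgraph $M_{j-1}\cup M_j$ has at least as many components.

The pairs that change form alternating cycles. If these cycles contain $g_1,g_2,\ldots\ge2$ pairs of $M_{j-1}$, we have shown that $\sum_i(g_i-1)\le n_j$. Hence $\sum_ig_i\le2n_j$. □

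Let $u^\perp$ be the rotation of $u$ by a right angle. The *box* $B_a(\lambda,\theta)$ is the set of terminals $b$ satisfying

$$|p_b-p_a|\le\lambda,\qquad |u_b-u_a|\le\theta,\qquad |(p_b-p_a)\cdot u_a^\perp|\le\lambda\theta .$$

The next lemma rests on the familiar fact that a nearly shortest route is nearly parallel to the straight one (see, for example, Aldous and Kendall [2]).

**Lemma 2** *For each $j$ there are integer weights $w_j(P)\ge2$, $P\in M_j$, with sum $O(rK)$, such that if $P=\{a,b\}$ and $w=w_j(P)$, then $b\in B_a(w2^j/N,\ w2^{-j/2})$.*

**Proof.** Give each incidence $(k,g)$ of a pup and a segment the value $\omega=1+N\chi(k,g)$. There are at most $(2r+1)K$ incidences, so the values sum to at most $(2r+3)K$.

Consider the chain from $a$ to $b$. Let $W$ be the total value of the incidences in its pieces plus, for each interior node, the values of the two incidences of the corresponding run. Each incidence is counted at most twice over all chains, so the numbers $W$ sum to $O(rK)$.

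The run $g$ at an interior node is longer than $2^j/N$. By (1), the direction of each of its pups is within $\sqrt{2\omega}\,2^{-j/2}\le2\omega2^{-j/2}$ of $g/|g|$. Summing along the chain, we find that every pup $k$ on it satisfies

$$|u_k-u_a|\le2W2^{-j/2}.$$

A segment $g$ within a piece is either single or a run of rank at most $j$. In both cases $|g|\le\omega2^j/N$, and (1) gives $|g-|g|u_k|\le2\omega2^{j/2}/N$. Therefore

$$|g\cdot u_a^\perp|\le2\omega2^{j/2}/N+|g|\cdot2W2^{-j/2}\le4W\omega2^{j/2}/N.$$

The vector $p_b-p_a$ is a signed sum of these segments. Its length is at most $W2^j/N$, and its component along $u_a^\perp$ is at most $4W^2\,2^{j/2}/N$ in absolute value. Take $w=\lceil2W\rceil$. □

### 3.2 Describing an Instance

We now use the incompressibility method [9]. Divide the square into $K\times K$ equal cells. The *outline* of an instance is the multiset of the $K$ ordered pairs (cell of $O_k$, cell of $D_k$). Any given outline has probability at most $K!\,K^{-4K}\le K^{-3K}$. Consequently, for any fixed decoding rule, with probability at least $1-2^{1-K}$,

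$$\text{every description of the outline has at least }3K\log K-K\text{ bits}.\tag{2}$$

We will use a single decoding rule, given in the proof of Lemma 5. We need one more property of the instance.

**Lemma 3** *With high probability, $|B_a(\lambda,\theta)|=O(K\lambda^2\theta^2+\log K)$ for all terminals $a$ and all $\lambda,\theta\ge1/K$.*

**Proof.** Given the position of a terminal, the angle of its direction has density at most $(\sqrt2)^2/2=1$. Condition on the pup of $a$. The origins of the other pups then fall in the box independently, each with probability $O(\lambda^2\theta^2)$. The same holds for their destinations.

The claim is trivial if $\lambda\theta\ge1$. Otherwise round $\lambda$ and $\theta$ up to powers of two, and apply the Chernoff bound to each of the resulting $O(K\log^2K)$ boxes. □

From now on, assume that (2) and the conclusion of Lemma 3 hold.

**Lemma 4** *Let $\lambda$, $\theta$, and $\lambda\theta$ be at least $1/K$. Suppose that a reader knows $\lambda$, $\theta$, the cell of every terminal, and a unit vector within $\theta$ of the direction of every terminal. Given $a$, we can identify any member of $B_a(\lambda,\theta)$ to the reader with $\log(K\lambda^2\theta^2+\log K)+O(1)$ bits.*

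**Proof.** Define boxes $\tilde B_a$ using the cell centers and the approximate directions. Passing between true and approximate data changes a difference of positions by at most $2/K$ and each direction by at most $\theta$. The triangle inequality gives

$$B_a(\lambda,\theta)\subseteq\tilde B_a(3\lambda,3\theta)\subseteq B_a(9\lambda,9\theta).$$

The reader can list the middle set, and Lemma 3 bounds its size. We supply an index into that list. □

We call such an index a *pointer*. Define

$$y_j=\log(K2^j/N^2)=y_0+j,\qquad Y=y_J,$$

and note that $y_0\ge0$. A pointer into a box of Lemma 2 takes at most $y_j+O(\log w+\log\log K)$ bits.

**Lemma 5** *There is a number $\eta=O(r\log\log K)$ such that*

$$\frac1K\sum_jn_jy_j\ \ge\ \frac32(Y-y_0)-\eta,\tag{3}$$

*and, for all integers $0\le t\le s\le J$,*

$$\frac1K\Big(\sum_{j\le t}n_jy_j+\sum_{t<j\le s}n_j(y_s-y_j)\Big)\ \ge\ \frac{y_s-3y_0}2-\eta.\tag{4}$$

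**Proof.** Fix $t\le s$. A *spell* of a pair $P$ is a maximal interval of indices $[j,d]\subseteq[0,s]$ such that $P$ belongs to each of $M_j,\dots,M_d$. We consider only spells that start at some $j\le t$. By Lemma 1, there are at most $(r+1)K$ of them.

The description begins with $\nu$, $t$, $s$, and a bit stating whether Step 3 below is present. An integer $w\ge2$ is written in self-delimiting form with $O(\log w)$ bits. Improving the known accuracy of a unit vector from $\theta'$ to $\theta$ takes $\log(\theta'/\theta)+O(1)$ bits.

*Step 1. Positions.* Choose one terminal from each pair of $M_0$, and write the multiset of their cells. This takes

$$\Big\lceil\log\binom{K^2+K-1}{K}\Big\rceil\le K\log K+O(K)$$

bits. Order the pairs by these cells, breaking ties arbitrarily. For each pair $P$, write $w=w_0(P)$ and the cell of its second terminal. That terminal is within $w/N$ of the first, so $2\log K-2\nu+O(\log w)$ bits suffice. One further bit per terminal says whether it is an origin. The reader now has an ordered list of terminals, their cells, and $M_0$.

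*Step 2. Matchings and directions.* Perform rounds $j=0,\dots,t$. After round $j$, the reader will know $M_j$ and the last index $d\ge j$ of each current spell. The reader will also know both directions of the corresponding pair to within $2^{-d/2}$.

(a) If $j\ge1$, describe $M_j$. The reader knows which spells ended at $j-1$, and hence which pairs are lost. Consider an alternating cycle with $g$ lost pairs. Write $g$ and start at the first terminal of the cycle. Write the weight of its new pair and a pointer to its new mate, cross the lost pair of that mate, and continue. The last new pair closes the cycle and needs no pointer. Treat the cycles in the order of their first terminals.

Lemma 4 applies because all directions are known to within $2^{-(j-1)/2}\le w2^{-j/2}$. By Lemma 1, the round uses at most $n_j$ pointers.

(b) For each spell $[j,d]$ of a pair $P$, write $d$ and $w=w_d(P)$. Improve the direction of the first terminal to accuracy $2^{-d/2}$, using $(d-j)/2+O(1)$ bits. By Lemma 2 at index $d$, another $O(\log w)$ bits give the second direction to the same accuracy.

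*Step 3. Destinations.* Let $d_P$ be the last index of the current spell of $P\in M_t$. Improve both directions of $P$ to accuracy $2^{-s/2}$, using $s-d_P+O(1)$ bits. The destination belonging to an origin $a$ lies in $B_a(2,2^{-s/2})$. Point to it with $\log K-s+O(\log\log K)$ bits. The reader now knows the outline.

*Overhead.* There are $O(rK)$ terms of the form $O(\log w+\log\log K)$. Each weight $w_j(P)$ is written at most twice, so the weights written sum to $O(rKJ)$. Since $\log w\le\log J+w/J$, these terms total $O(rK\log\log K)$.

*Bits for directions.* The spells involving a terminal of $P\in M_t$ are disjoint subintervals of $[0,d_P]$, and each spell involves two terminals. The main terms of Step 2(b) therefore sum to at most $\sum_Pd_P/2$. Adding the improvements in Step 3 gives at most

$$\frac{Ks}2+\frac12\sum_{P\in M_t}(s-d_P)\ \le\ \frac{Ks}2+\sum_{t<j\le s}n_j(s-j+1),$$

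because at most $2n_j$ pairs have $d_P=j-1$.

*Total.* Apart from $O(rK\log\log K)$ bits, the description has length at most

$$3K\log K-2K\nu+\sum_{j\le t}n_jy_j+\frac{Ks}2+\sum_{t<j\le s}n_j(s-j)+K(\log K-s).$$

Compare this with (2), and substitute $\log K-2\nu=y_0$ and $s=y_s-y_0$. The result is (4).

If $t=s=J$, Step 2 already reveals which destination belongs to each origin. We may then omit Step 3 and the term $K(\log K-s)$. Now (2) gives

$$\frac1K\sum_jn_jy_j\ge2\nu-\frac J2-O(r\log\log K).$$

This is (3), since $\nu=J-1$ and $J=Y-y_0$. □

### 3.3 Combining the Inequalities

For $z>0$ and $y\ge0$, define the tent function

$$T_z(y)=2\min\{y,z/2\}-\min\{y,z\}.$$

It equals $y$ on $[0,z/2]$, equals $z-y$ on $[z/2,z]$, and vanishes beyond $z$. After increasing $\eta$ by 1, we have

$$\frac1K\sum_jn_jT_z(y_j)\ \ge\ \frac{z-3y_0}2-\eta\qquad\text{for }0<z\le Y.\tag{5}$$

This is trivial if $z\le3y_0$. Otherwise it follows from (4), with $s$ and $t$ the largest indices satisfying $y_s\le z$ and $y_t\le z/2$.

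**Proof of Theorem 1.** Let $z_i=2^{1-i}Y$. Since $T_{z_i}(y)/z_i=\min\{y/z_{i+1},1\}-\min\{y/z_i,1\}$, for $0\le y\le Y$ we have

$$\frac yY+\sum_{i=1}^{r-1}\frac{T_{z_i}(y)}{z_i}=\min\Big\{\frac y{z_r},1\Big\}\le1 .$$

Multiply (3) by $1/Y$, multiply (5) at $z=z_i$ by $1/z_i$ for $1\le i<r$, and add. The multipliers sum to $2^{r-1}/Y$, so

$$\frac r2\ \ge\ \frac1K\sum_jn_j\ \ge\ \frac32+\frac{r-1}2-\Big(\frac32y_0+\eta\Big)\frac{2^{r-1}}Y .$$

Hence $Y\le A(y_0+\eta)$. Substituting $Y\ge\log K-\nu$ and $y_0=\log K-2\nu$ yields $(2A-1)\nu\le(A-1)\log K+A\eta$, and therefore

$$N\le2^\eta K^{1-\alpha_r}.\tag{6}$$

Finally, consider any plan with at most $rK/2$ runs and excess $X$. We may assume that $X\le K$ and, by Proposition 1, that $X\ge\sqrt K/40$. Let $N$ be the largest power of two not exceeding $\min\{K/X,\sqrt K\}$. Then $X\le K/N$ and $N\ge K/(80X)$, so (6) gives $X\ge2^{-\eta}K^{\alpha_r}/80$. The three events that we assumed depend on neither the plan nor $r$. □

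## 4 A Heuristic Attaining the Bound

### 4.1 Greedy Matching and One Run per Pup

The following estimate is classical; compare Few [7].

**Lemma 6** *For $d\in\{2,4\}$, repeatedly pairing the two closest of $m$ points in $[0,1]^d$ leaves at most one point and has total length $O(m^{1-1/d})$. If $m$ points in a unit square are divided into $g$ groups, pairing within groups leaves at most $g$ points and has total length $O(\sqrt{mg})$.*

**Proof.** Among any $i\ge2$ points, two are within distance $O(i^{-1/d})$. Sum over $i$. The second statement follows from the Cauchy-Schwarz inequality. □

For $r=1$, pair the points $(O_k,D_k)\in[0,1]^4$. In a pair $\{k,k'\}$, send $k$ singly to $O_{k'}$, tow both pups to $D_{k'}$, and send $k$ singly to $D_k$. The pair contributes at most $\frac32(|O_k-O_{k'}|+|D_k-D_{k'}|)$ to the excess. A leftover pup travels singly. The total excess is $O(K^{3/4})$. From now on, assume that $r\ge2$.

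### 4.2 Blocks and Hubs

We first apply a well separated pair decomposition [4]. Assign pup $k$ to the *block* $(Q,Q')$ formed by the largest dyadic squares $Q\ni O_k$ and $Q'\ni D_k$ that have equal side and do not touch. Their parents touch, so there are $O(\rho^{-2})$ blocks of side $\rho$. Each receives $K\rho^4$ pups in expectation. Given the assignment, the origins and destinations in a block are independent and uniform in $Q$ and $Q'$.

Fix a block with $n\ge1$ pups, and let $\Lambda=\log(2n)$. After scaling and a rigid motion, $Q$ and $Q'$ are unit squares with corners at integer heights, and

$$Q\subseteq[-2,-\tfrac12]\times[0,4],\qquad Q'\subseteq[\tfrac12,2]\times[0,4].$$

Set $\gamma=n^{1/(2A-1)}$ and $\varepsilon=\gamma^{1-A}$. Then $n\varepsilon^2=\gamma\ge1$ and $n\varepsilon=n^{\alpha_r}\ge\sqrt n$, so $\varepsilon$ is the intended excess per pup. For $1\le i\le r-1$, define

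$$\tau_i=\gamma^{(1-3\cdot2^{i-1})/2},\qquad \ell_i=\varepsilon/\tau_i^2,\qquad \beta_i=\ell_i\tau_i ,$$

and let $\theta_i$ be the largest power of two not exceeding $\tau_i$. We have $\tau_1=1/\gamma$, $\tau_{i+1}=\tau_i^2/\sqrt\gamma$, and $\tau_{r-1}=\sqrt\varepsilon$. It follows that for $i\le r-2$,

$$n\ell_i\beta_i\tau_{i+1}^2=\tau_i,\qquad \varepsilon\le\beta_i\le\ell_i\le\sqrt\varepsilon .\tag{7}$$

Informally, two pups whose directions differ by $\tau_i$ can afford to travel a distance $\ell_i$ together. The identity in (7) says that within this distance they can expect to find another pair whose two directions agree with theirs to within $\tau_{i+1}$.

We will need a bound on detours. Suppose that $p,p',q$ have increasing $x$-coordinates, with gaps $\Delta$ and $\Delta'$, and that $p'$ is at vertical distance $\delta$ from the segment $pq$. The second derivative of $m\mapsto\sqrt{1+m^2}$ is at most 1, so expansion about the slope of $pq$ gives

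$$|p'-p|+|q-p'|-|q-p|\le\frac{\delta^2}2\Big(\frac1\Delta+\frac1{\Delta'}\Big).\tag{8}$$

Let $h_k$ be the height at which $O_kD_k$ crosses the line $x=0$. The *hub* $H_k$ is the point on this line at the middle of the dyadic interval of length $\theta_{r-1}$ containing $h_k$. There are $O(1/\sqrt\varepsilon)$ hubs. By (8), visiting its hub lengthens the route of a pup by $O(\varepsilon)$. The main task is thus the following.

**Proposition 2** *The pups of a block can be brought to their hubs, without waiting rings and with at most $rn/4$ runs, at expected cost at most $\frac12\sum_k|H_k-O_k|+2^{O(r)}n\varepsilon\Lambda^2$.*

### 4.3 The Exchange Heuristic

Given the origins and the $x$-coordinates of the destinations, the heights $h_k$ are independent and uniform on intervals $S_k$ of length between $1/8$ and 1. To deal with the ends of these intervals, let $\sigma_k$ be the length of the largest dyadic interval that contains $h_k$ and lies in $S_k$. If $\sigma_k\le\sigma$, then $h_k$ is within $2\sigma$ of an end of $S_k$. Hence

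$$\Pr(\sigma_k\le\sigma)=O(\sigma).\tag{9}$$

If $\sigma_k\ge\theta_{r-1}$, the *$i$-class* of pup $k$ is $(\sigma_k,I)$, where $I$ is the dyadic interval of length $\min\{\sigma_k,\theta_i\}$ containing $h_k$. Only $O(\Lambda)$ values of $\sigma_k$ occur in classes. An *$i$-couple* consists of two pups of the same $i$-class standing at the same point. The pups of an $(r-1)$-couple have the same hub.

**Exchange Heuristic.**

1. Set aside the pups with $\sigma_k<\theta_{r-1}$. Within each 1-class, pair the origins by Lemma 6, and send one pup of each pair singly to the other. This forms the 1-couples. Set aside the unpaired pups.

2. Perform stages $i=1,\dots,r-2$. An $i$-couple with $\sigma\le\theta_{i+1}$ is already an $(i+1)$-couple. Treat each other $i$-class $(\sigma,I)$ as follows.

   (a) Let $\bar h$ be the midpoint of $I$. Divide $Q$ into *sectors* according to the integer part of $(y-\bar h)/(\beta_i|x|)$. Divide each sector into *windows* according to the integer part of $x/\ell_i$.

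   (b) The *type* of a couple is the unordered pair of the $(i+1)$-classes of its pups. For each sector and type, list the couples by increasing $x$. The *load* $L$ of the list is the largest number of its couples in one window.

   (c) Cut each nonempty list into consecutive groups of $4L$ couples. Set aside the pups of the final incomplete group.

   (d) In each group, for $q=1,\dots,2L$, tow couple $q$ to the position of couple $q+2L$. Each arriving pup joins a waiting pup of its own $(i+1)$-class. This forms two $(i+1)$-couples.

3. Tow each $(r-1)$-couple to its hub. Group the pups that were set aside by hub, and pair their current positions by Lemma 6. Send one pup of each pair singly to the other, and tow both to the hub. Send the remaining pups to their hubs singly.

The loads control both the lengths of the runs and the number of pups set aside.

**Lemma 7** *With probability $1-O(r^2n^{-8})$, the loads in every stage $i$ sum to at most $2^{O(i)}n\ell_i\Lambda^2$.*

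**Proof.** See the appendix. □

**Proof of Proposition 2.** The heuristic lists its movements in an executable order, so it creates no waiting ring. Each stage uses at most one run per four pups, and Step 3 uses at most $n/2$ runs. The total is at most $(r-2)n/4+n/2=rn/4$.

Charge each movement its length minus half the resulting decrease in the total distance from the pups to their hubs. We must bound the sum of these charges. A single movement of length $d$ is charged at most $3d/2$, and a run straight to a hub is charged nothing. The sum is always $O(rn)$, so failure of Lemma 7 contributes $O(r^3)$ to its expectation.

*Step 1.* There are $O(\Lambda\gamma)$ classes with $\sigma\ge\theta_1$. By Lemma 6 they contribute $O(\sqrt{n\Lambda\gamma})=O(n\varepsilon\sqrt\Lambda)$. Each smaller value of $\sigma$ has $O(1/\sigma)$ classes and, by (9), $O(n\sigma)$ pups in expectation. It therefore contributes $O(\sqrt n)$ in expectation. The expected number of pups set aside is $O(n\sqrt\varepsilon+\Lambda/\sqrt\varepsilon)=O(n\sqrt\varepsilon\,\Lambda)$.

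*Step 2.* Consider a run of stage $i$ from $p=(x,y)$ to $p'=(x',y')$, and let $\Delta=x'-x\le1$. The $2L+1$ couples numbered $q$ through $q+2L$ occupy at least three windows, so $\Delta\ge\ell_i$.

Write $y=\bar h+m|x|$ and $y'=\bar h+m'|x'|$, where $|m-m'|\le\beta_i$. Either pup on the run has a hub $(0,h)$ with $|h-\bar h|\le\tau_i$. The vertical distance from $p'$ to the segment joining $p$ to this hub is

$$\Big|(m'-m)|x'|-(h-\bar h)\frac{\Delta}{|x|}\Big|\le2\beta_i+2\tau_i\Delta\le4\tau_i\Delta .$$

By (8), the run is charged $O(\tau_i^2\Delta)$.

At most $2L$ runs of a list cross any vertical line, so their values of $\Delta$ sum to at most $2L$. By Lemma 7, the stage is charged at most $2^{O(i)}n\ell_i\tau_i^2\Lambda^2=2^{O(i)}n\varepsilon\Lambda^2$. Each nonempty list sets aside fewer than $8L$ pups. By (7), the stage sets aside at most $2^{O(i)}n\sqrt\varepsilon\,\Lambda^2$ pups.

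*Step 3.* In expectation, at most $2^{O(r)}n\sqrt\varepsilon\,\Lambda^2$ pups have been set aside. They stand in $Q$ and form $O(1/\sqrt\varepsilon)$ groups. By Lemma 6 and Jensen's inequality, their expected charge is at most $2^{O(r)}\Lambda\sqrt n+O(1/\sqrt\varepsilon)$. Since $1/\sqrt\varepsilon\le\sqrt n\le n\varepsilon$, the result follows. □

**Proof of Theorem 2.** Section 4.1 treats $r=1$. For $r\ge2$, apply Proposition 2 to the origins of each block. Apply it also to the destinations, with the same hubs, and execute that second plan backward. Together these plans use at most $rK/2$ runs and have no waiting ring. Restoring the scale and using Jensen's inequality, we bound the expected excess by

$$2^{O(r)}\log^2(2K)\sum_{\rho=2^{-j}}\rho^{-2}\cdot\rho\,(K\rho^4)^{\alpha_r}\le2^{O(r)}K^{\alpha_r}\log^2K,$$

since $4\alpha_r-1>1$.

Every movement begins and ends at a terminal or a hub. Move each hub to its nearest terminal. The largest distance from a point of the square to its nearest terminal has expectation $O(\sqrt{(\log K)/K})$, by a union bound over the cells of a grid. The move therefore adds $O(\sqrt{K\log K})$ to the expected cost. If a route now revisits a node, delete the cycle and let the former partners on it travel singly. Each run is one arc, so this adds no run, cab, or waiting ring. The resulting plan is proper. □

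## 5 Conclusions

For uniform random demands in the square, we have found the exponent of the excess for every integer switching budget. The Matching Approximation has exponent $3/4$. A second run per pup lowers it to $3/5$, and each further run roughly halves the remaining distance to $1/2$. No algorithm can do better with the same budget, whatever its running time. At the other end, the odd flow inequalities alone determine the optimal excess to within polylogarithmic factors.

Several questions remain. We do not know whether the logarithmic factors can be removed for fixed $r$, or what the exponents are when the average number of runs is not an integer. Cabs that tow three or more pups seem to need a new idea, since the pieces of the routes then no longer form paths and cycles. Our results also do not address the worst case approximation ratio.

## References

[1] David J. Aldous. Spatial transportation networks with transfer costs: asymptotic optimality of hub-and-spoke models. *Mathematical Proceedings of the Cambridge Philosophical Society*, 145, 2008. arXiv:cond-mat/0702502.

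[2] David J. Aldous and Wilfrid S. Kendall. Short-length routes in low-cost networks via Poisson line patterns. *Advances in Applied Probability*, 40, 2008. arXiv:math/0701140.

[3] John M. Bossert and Thomas L. Magnanti. Pup matching: model formulations and solution approaches. Working Paper OR 366-03, MIT Operations Research Center, 2003.

[4] Paul B. Callahan and S. Rao Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 42, 1995.

[5] Carlos F. Daganzo. The break-bulk role of terminals in many-to-many logistic networks. *Operations Research*, 35, 1987.

[6] Jack Edmonds and Ellis L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5, 1973.

[7] L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2, 1955.

[8] Chung-Lun Li, S. Thomas McCormick, and David Simchi-Levi. The point-to-point delivery and connection problems: complexity and algorithms. *Discrete Applied Mathematics*, 36:267–292, 1992.

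[9] Ming Li and Paul Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Springer, third edition, 2008.

[10] Michael Mitzenmacher and Eli Upfal. *Probability and Computing.* Cambridge University Press, 2005.

[11] Martin Olsen. Towards asymptotically optimal one-to-one PDP algorithms for capacity 2+ vehicles. arXiv:1610.09132, 2016.

## A Load Bound Proof

We prove Lemma 7. By the Chernoff bound, a sum of independent indicators with mean at most $\mu$ exceeds $6\mu+10\Lambda$ with probability at most $(2n)^{-10}$.

*Independence.* Let $\mathcal F_i$ record the origins, the $x$-coordinates of the destinations, which pups have $\sigma_k<\theta_{r-1}$, and the $i$-classes of the others. With ties broken by pup index, $\mathcal F_i$ determines the $i$-couples and their positions.

All points of a maximal dyadic subinterval of $S_k$ give the same value of $\sigma_k$. Given $S_k$, the event that pup $k$ has a specified possible class $(\sigma,I)$ is therefore just the event $h_k\in I$. Consequently, given $\mathcal F_i$, the heights of the pups that have classes are independent and uniform on their class intervals.

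*Couples in a region.* Fix a region $B\subseteq Q$ and an $i$-class $(\sigma,I)$. We claim that, except with probability $i(2n)^{-10}$, the number of $i$-couples of this class in $B$ is at most

$$48^i\big(n|I|\operatorname{area}(B)+\Lambda\big).\tag{10}$$

A 1-couple stands at the origin of one of its pups. A pup has its origin in $B$ and its height in $I$ with probability at most $8|I|\operatorname{area}(B)$. The Chernoff bound gives the claim for $i=1$.

For the induction, let $(\sigma,I')$ be an $(i+1)$-class contained in the $i$-class $(\sigma,I)$. If $\sigma\le\theta_{i+1}$, neither the class nor its couples change. Otherwise, each $(i+1)$-couple of class $(\sigma,I')$ in $B$ contains a pup that did not move in stage $i$. That pup belonged to an $i$-couple of class $(\sigma,I)$ in $B$ and has its height in $I'$. Given $\mathcal F_i$ and (10), the number of such pups is binomial with mean at most

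$$2\cdot48^i\big(n|I'|\operatorname{area}(B)+\Lambda\big).$$

The Chernoff bound completes the induction.

*Couples of one type.* Now let $B$ be a window of stage $i$ for the class $(\sigma,I)$, so that $\operatorname{area}(B)\le2\ell_i\beta_i$. Given $\mathcal F_i$, the couples in $B$ have a specified type independently, each with probability at most $2(\theta_{i+1}/|I|)^2$. When (10) holds, the identity in (7) bounds the conditional mean number of this type by

$$2\cdot48^i\Big(\frac{2n\ell_i\beta_i\theta_{i+1}^2}{|I|}+\Lambda\Big)\le2\cdot48^i\Big(\frac{2\tau_i}{|I|}+\Lambda\Big).$$

A stage has $O(\Lambda\varepsilon^{-3})=O(n^2)$ combinations of class, window, and type. Since $|I|\le\tau_i$, the Chernoff bound and a union bound show that, with probability $1-O(r^2n^{-8})$, every list in every stage has load

$$L=O\big(48^i\Lambda\,\tau_i/|I|\big).$$

*Summing the loads.* For a given $\sigma$, stage $i$ has $O(1/|I|)$ classes. Each has $O(1/\beta_i)$ sectors and at most $(|I|/\theta_{i+1})^2$ types. By (7), the loads of these lists sum to

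$$O\Big(\frac{48^i\Lambda\,\tau_i}{\beta_i\theta_{i+1}^2}\Big)=O\big(48^i\Lambda\,n\ell_i\big).$$

Summing over the $O(\Lambda)$ values of $\sigma$ proves the lemma. □
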